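# PROHOROV'S THEOREM WITHOUT ASYMPTOTIC MEASURABILITY, WITH APPLICATIONS TO CONVOLUTION AND ASYMPTOTIC MINIMAX THEOREMS

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classifications:** Primary 60B10, 62G20; Secondary 28A33, 60D05.

**Key Words and Phrases:** asymptotic measurability, asymptotic minimax theorem, convolution theorem, outer expectation, Prohorov's theorem, random compact set.

## ABSTRACT

Van der Vaart and Wellner extended Prohorov's theorem to nonmeasurable maps under two hypotheses, asymptotic tightness and asymptotic measurability. We remove the second. In any metric space, an asymptotically tight net has a subnet along which the outer expectation of every bounded continuous function converges to its expected maximum over a random compact set. In complete spaces, tightness is also necessary for relative compactness in this sense. Without tightness, we bound the asymptotic distance of a sequence from the simple measurable maps by five times its measurability defect, provided that the space is measure-free. For separable spaces the best constant is two.

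For locally asymptotically normal models with a differentiable Banach-valued parameter, we then prove two theorems with no measurability hypothesis. The first is a convolution theorem for tight estimators that are regular in outer expectation. The second is a minimax theorem for arbitrary estimators, valid when the optimal Gaussian limit exists. For convex, symmetric, lower semicontinuous loss it bounds the average of the inner and outer risks, and the weight 1/2 on the outer risk cannot be lowered.

## Outline

0. Introduction
1. Weak Convergence
2. A Convolution Theorem
3. An Asymptotic Minimax Theorem
4. Examples
5. Proofs for Section 1

## 0. Introduction

The weak convergence theory of Hoffmann-Jørgensen and Dudley allows the converging maps to be nonmeasurable, but it forces them to become measurable in the limit. This raises two questions.

**Question A:** What can be said about a tight sequence that does not become measurable? How close to measurable is a sequence that is not tight?

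**Question B:** Which lower bounds for estimation hold with no measurability condition at all?

Van der Vaart and Wellner (1989), cited below as VW, proved that an asymptotically tight, asymptotically measurable sequence or net has a weakly convergent subsequence or subnet. They deduced a convolution theorem and a minimax theorem. The standard forms of these results are theorems 1.3.9, 3.11.2 and 3.11.5 of van der Vaart and Wellner (1996). All three require asymptotic measurability. It is implicit in the regularity assumed by the convolution theorem, and the minimax theorem imposes it on finite-dimensional projections.

Several later developments bear on question A. Berti and Rigo (2004) admit finitely additive limits, and Ferger (2018) admits capacities as limits. Prohorov theorems for nonadditive set functions are given by O'Brien and Watson (1998) and Girotto and Holzer (2000). Peng (2010, theorem 9) proves sequential compactness of uniformly tight nonlinear expectations on a Polish space. Choquet's theorem represents suitable capacities by random sets; see Norberg (1984) and Terán (2019). For uniformly tight sequences in Polish spaces, the bare existence of a set-valued limit is close to a combination of these results, and we do not claim that case as new. For other infinite-dimensional convolution theorems, see Le Cam (1994) and Janssen and Ostrovski (2013).

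Section 1 answers question A. Theorem 1.1 drops the measurability hypothesis of VW, for sequences and nets in arbitrary metric spaces, and gives a converse in complete spaces. It rests on an approximation by random compact sets defined on the original probability spaces, which makes changes of measure possible. Theorem 1.2 assumes neither tightness nor measurability. It implies that in a measure-free space, for instance a separable one, every asymptotically measurable sequence is asymptotically equivalent to a sequence of simple measurable maps.

Sections 2 and 3 address question B under local asymptotic normality. In the convolution theorem, for tight estimators regular in outer expectation, the independent noise becomes a random compact set. The minimax theorem applies to all maps, provided that the optimal Gaussian limit exists. Each result contains the corresponding theorem of VW. Section 4 gives examples showing sharpness, and section 5 contains the proofs for section 1.

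## 1. Weak Convergence

### 1.1. Definitions and basic results

For a real map $V$ on a probability space, let $V^*\ge V$ be its minimal measurable majorant, and let $V_*=-(-V)^*$. For bounded or nonnegative $V$ we have $E^*V=EV^*$ and $E_*V=EV_*$. We use the following standard facts (van der Vaart and Wellner (1996), section 1.2).

- $|U^*-V^*|\le |U-V|^*$ a.s. for bounded $U,V$.
- $\{V^*>t\}$ is a measurable cover of $\{V>t\}$.
- The increasing convergence theorem, and hence Fatou's lemma, holds for $E^*$ and uniformly bounded maps.
- A version of $V^*$ under $\mu$ is also a version under every $P\ll\mu$.

Let $(M,d)$ be a metric space and put $K^\delta=\{x:d(x,K)<\delta\}$. Let $X_\alpha$ be a net of arbitrary maps from probability spaces $(\Omega_\alpha,\mathcal A_\alpha,P_\alpha)$ into $M$. Following VW, call the net *tight* if for every $\varepsilon>0$ there is a compact $K$ with
$$\limsup_\alpha P_\alpha^*(X_\alpha\notin K^\delta)\le\varepsilon\quad\text{for all }\delta>0 .$$
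Write $X_\alpha\Rightarrow X_0$ if $X_0$ is Borel measurable and $E^*f(X_\alpha)\to Ef(X_0)$ for all $f\in C_b(M)$. Put
$$v_\alpha(f)=E^*f(X_\alpha)-E_*f(X_\alpha).$$
This is a seminorm on $C_b(M)$. The net is *asymptotically measurable* if $v_\alpha(f)\to0$ for every $f\in C_b(M)$.

We take as known the *measurable Prohorov theorem*: a tight net of Borel measurable maps has a subnet converging weakly to a tight limit, and a tight sequence has such a subsequence (VW, theorems 1.1 and 1.3).

Let $\mathcal K(M)$ be the space of nonempty compact subsets of $M$, with the Hausdorff metric. If $K$ is compact, so is $\mathcal K(K)$. The union of a compact family in $\mathcal K(M)$ is compact. For $f\in C_b(M)$, the function
$$f^\vee(K)=\max_{x\in K}f(x)$$
is bounded and continuous on $\mathcal K(M)$. A *random compact set* will mean a Borel measurable map into $\mathcal K(M)$ whose law is tight.

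**Definition 1.1.** For a random compact set $\Xi$, write $X_\alpha\rightsquigarrow\Xi$ if
$$E^*f(X_\alpha)\to Ef^\vee(\Xi)\quad\text{for all }f\in C_b(M).$$

Applying this to $-f$ gives $E_*f(X_\alpha)\to E\min_\Xi f$. Also, $X_\alpha\rightsquigarrow\{X_0\}$ means precisely that $X_\alpha\Rightarrow X_0$ with $X_0$ tight. The first part of the next lemma is a form of Choquet's uniqueness theorem.

**Lemma 1.1.**

(i) The numbers $Ef^\vee(\Xi)$, for bounded Lipschitz $f$, determine the law of a random compact set $\Xi$.

(ii) If $X_\alpha\rightsquigarrow\Xi$, then $\{X_\alpha\}$ is tight.

**Proposition 1.1.** (Measurable hulls). If $\{X_\alpha\}$ is tight, there are random compact sets $\Xi_\alpha$ on $\Omega_\alpha$ which form a tight net in $\mathcal K(M)$ and satisfy
$$E\,\big|f(X_\alpha)^*-f^\vee(\Xi_\alpha)\big|\to0\quad\text{for all }f\in C_b(M).\tag{1}$$
Moreover, $X_\alpha\rightsquigarrow\Xi$ if and only if $\Xi_\alpha\Rightarrow\Xi$.

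### 1.2. Le Cam's third lemma

**Lemma 1.2.** Let $P_n$ and $Q_n$ be mutually contiguous, with log-likelihood ratio $\Lambda_n=\log dQ_n/dP_n$. Under $P_n$, let $\{X_n\}$ be tight with hulls $\Xi_n$ as in proposition 1.1, and suppose that $(\Xi_n,\Lambda_n)\Rightarrow(\Xi,\Lambda)$. Then
$$E^*_{Q_n}f(X_n)\to Ef^\vee(\Xi)e^\Lambda\quad\text{for all }f\in C_b(M).$$

### 1.3. Prohorov's theorem

Every random compact set occurs as a limit.

**Example 1.1.** Let $\Omega=\{(K,x):x\in K\in\mathcal K(M)\}$, with the σ-field generated by the first coordinate. Give that coordinate the law of $\Xi$, and put $X(K,x)=x$. Measurable functions do not depend on $x$, so $f(X)^*=f^\vee(K)$. Hence the constant sequence satisfies $X\rightsquigarrow\Xi$. The case $\Xi=[0,1]$ is the counterexample that VW use to motivate their measurability hypothesis.

**Definition 1.2.** $M$ is *measure-free* if it has a dense subset $D$ such that every finite, countably additive measure on the power set of $D$ is concentrated on a countable set.

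This is the condition of Marczewski and Sikorski (1948). All separable spaces satisfy it, and it is consistent with ZFC that all metric spaces do.

**Theorem 1.1.** (Prohorov's theorem for arbitrary maps).

A. If $\{X_\alpha\}$ is tight, then $X_{\alpha'}\rightsquigarrow\Xi$ for some subnet and some random compact set $\Xi$. A tight sequence has such a subsequence.

B. Let $M$ be complete. If every subnet has a further subnet converging in the sense of $\rightsquigarrow$, then $\{X_\alpha\}$ is tight. The same holds for sequences and subsequences.

C. Let $M$ be complete and measure-free. Then $\{X_\alpha\}$ is tight if and only if $\{g(X_\alpha)\}$ is tight in $\mathbb R$ for every continuous $g:M\to\mathbb R$.

For Borel laws, criteria of the kind in C go back to Varadarajan (1965).

**Corollary 1.1.** Suppose that $X_\alpha\rightsquigarrow\Xi$, and that $v_\alpha(f)\to0$ for all $f$ in a subset of $C_b(M)$ which separates points. Then $\Xi=\{X_0\}$ a.s., and $X_\alpha\Rightarrow X_0$.

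VW assume $v_\alpha(f)\to0$ on a class that approximates the unit ball of $C_b(M)$ on compacts. Such a class separates points, so part A and the corollary contain their theorems 1.1 and 1.3.

### 1.4. Measurability without tightness

A *simple* map is a measurable map with finitely many values. Define the *measurability defect* of a sequence $\{X_n\}$ by
$$\theta=\sup\Big\{\limsup_{n}v_n(f):\ f\in C_b(M),\ 0\le f\le1\Big\}.$$
Thus $\theta=0$ means asymptotic measurability. The function $f$ is fixed before $n\to\infty$, so no uniformity in $f$ is involved.

**Theorem 1.2.** Let $M$ be measure-free. For every sequence of maps $X_n$ into $M$,
$$\limsup_{n}\ \inf_{Y\text{ simple}}E^*\big(d(X_n,Y)\wedge1\big)\le5\theta ,\tag{2}$$
where $Y$ is defined on $\Omega_n$. If $M$ is separable, 5 can be replaced by 2.

**Corollary 1.2.** (Cauchy criterion). Let $M$ be complete and measure-free. A sequence $\{X_n\}$ converges weakly to a tight Borel limit if and only if
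$$\limsup_n E^*f(X_n)\le\liminf_n E_*f(X_n)\quad\text{for all }f\in C_b(M).$$

**Remark 1.1.** The constant 2 is best possible. Take $M=\{1,\dots,k\}$ with the discrete metric and $k$ even. Let $X_n=X$ be as in example 1.1, with $\Xi$ a uniformly chosen pair. The left side of (2) is 1. By convexity $\theta$ is attained at an indicator, so $\theta=k/(2k-2)$, which tends to $1/2$. We do not claim that 5 is optimal.

**Remark 1.2.** The hypothesis on $M$ is necessary. Every metric space has a dense subset that is a countable union of uniformly separated sets. If $M$ is not measure-free, one of these sets carries a Borel law that is not concentrated on a separable set. Under this law the identity map has $\theta=0$, but it is not a limit in probability of simple maps.

**Remark 1.3.** Theorem 1.2 fails for nets. Let $\alpha$ run through the finite algebras of subsets of $\mathbb N$. Let $P_\alpha$ be the restriction to $\alpha$ of the zero-one measure of a free ultrafilter, and let $X_\alpha$ be the identity. Then $v_\alpha(f)\to0$ for every bounded $f$, while the infimum in (2) is always 1.

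## 2. A Convolution Theorem

We work in the model of VW. Let $H$ be a linear subspace of a Hilbert space, and let $P_{n,h}$, $h\in H$, be probability measures on $(\Omega_n,\mathcal A_n)$. Assume that under $P_{n,0}$
$$\Lambda_{n,h}\equiv\log\frac{dP_{n,h}}{dP_{n,0}}=\Delta_{n,h}-\tfrac12\|h\|^2+o_P(1),\tag{1}$$
where the $\Delta_{n,h}$ are measurable and, for all $h_1,\dots,h_d\in H$,
$$(\Delta_{n,h_1},\dots,\Delta_{n,h_d})\Rightarrow N_d\big(0,(\langle h_i,h_j\rangle)\big).\tag{2}$$
Let $B$ be a Banach space. Assume that parameters $\nu_n(h)\in B$ and linear maps $R_n:B\to B$ satisfy
$$R_n(\nu_n(h)-\nu_n(0))\to\dot\nu(h),\tag{3}$$
where $\dot\nu:H\to B$ is continuous and linear, with adjoint $\dot\nu^T:B^*\to\overline H$. The *optimal limit*, when it exists, is a tight Borel element $Z_0$ of $B$ with
$$b^*Z_0\sim N\big(0,\|\dot\nu^Tb^*\|^2\big)\quad\text{for all }b^*\in B^*.\tag{4}$$
For arbitrary maps $T_n:\Omega_n\to B$, put $Z_{n,h}=R_n(T_n-\nu_n(h))$. Write $E_h$ for expectation under $P_{n,h}$.

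**Definition 2.1.** $\{T_n\}$ is *outer regular* if $\{Z_{n,0}\}$ is tight under $P_{n,0}$ and, for every bounded Lipschitz $f$, $\lim_nE^*_hf(Z_{n,h})$ exists and does not depend on $h$.

VW call $\{T_n\}$ regular if $Z_{n,h}\Rightarrow Z$ under $P_{n,h}$ for all $h$, with one tight Borel limit $Z$. This implies outer regularity. Example 4.2 shows that the converse is false.

**Theorem 2.1.** (Convolution theorem). Assume (1)–(3), and let $\{T_n\}$ be outer regular. Then:

A. The optimal limit $Z_0$ exists, and $Z_0\in\overline{\dot\nu(H)}$ a.s.

B. There is a random compact set $W$ in $B$, independent of $Z_0$, such that $Z_{n,h}\rightsquigarrow Z_0+W$ under $P_{n,h}$ for every $h$.

C. $W$ is a.s. a singleton if and only if $\{T_n\}$ is regular in the sense of VW.

Thus the outer and inner risks for a bounded continuous loss $l$ converge to $E\max_{w\in W}l(Z_0+w)$ and $E\min_{w\in W}l(Z_0+w)$. For an efficient estimator, asymptotic measurability now becomes a conclusion.

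**Corollary 2.1.** In the setting of theorem 2.1, suppose that
$$\lim_nE_0^*\psi(\|Z_{n,0}\|)\le E\psi(\|Z_0\|)$$
for one bounded, continuous, strictly increasing $\psi$. Then $W=\{0\}$ a.s., so that $Z_{n,h}\Rightarrow Z_0$ under every $P_{n,h}$.

The following notation is used here and in section 3. For an orthonormal system $g=(g_1,\dots,g_d)$ in $H$ and $a\in\mathbb R^d$, put
$$h_a=\sum_i a_ig_i,\qquad Aa=\dot\nu(h_a),\qquad S_n=(\Delta_{n,g_1},\dots,\Delta_{n,g_d}).$$
Let $S$ be standard normal in $\mathbb R^d$, with density $\gamma$, and let $Z_g=AS$. By (2), $\Delta_{n,h_a}-a^TS_n\to0$ in probability. Hence
$$\Lambda_{n,h_a}=a^TS_n-\tfrac12|a|^2+o_P(1).\tag{5}$$
Direct the systems $g$ by inclusion of their spans, and let $\Pi_g$ be the projection on the span of $g$. Then
$$\operatorname{Var}b^*Z_g=\|\Pi_g\dot\nu^Tb^*\|^2\uparrow\|\dot\nu^Tb^*\|^2.\tag{6}$$

**Proof of theorem 2.1.** Step (ii) is an invariance argument in the tradition of Le Cam (1972). Step (iii) adapts the tightness argument of VW to sets.

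(i). By theorem 1.1 and lemma 1.1, $Z_{n,0}\rightsquigarrow\Xi$ for some $\Xi$. By contiguity and (3), $\{Z_{n,h}\}$ is tight under $P_{n,h}$. The same results therefore give $Z_{n,h}\rightsquigarrow\Xi$ for every $h$.

Fix $g$, and let $\Xi_n$ be hulls of $Z_{n,0}$ under $P_{n,0}$. Along a subsequence, $(\Xi_n,S_n)\Rightarrow(\Xi,S)$ for some tight joint law $Q$. For bounded Lipschitz $f$, lemma 1.2 and (5) give, along this subsequence,
$$E^*_{h_a}f(Z_{n,0})\to Ef^\vee(\Xi)\,e^{a^TS-|a|^2/2}.$$
The difference $Z_{n,0}-Z_{n,h_a}$ is nonrandom and tends to $Aa$. So the same limit equals $Ef^\vee(\Xi+Aa)$.

Put $m(dK,ds)=Q(dK,ds)/\gamma(s)$. The second marginal of $m$ is Lebesgue measure. By lemma 1.1(i), for all bounded Borel $u$ on $\mathcal K(B)$,
$$\int u(K)\gamma(s-a)\,m(dK,ds)=Eu(\Xi+Aa),\qquad a\in\mathbb R^d.\tag{a}$$

(ii). Let $m_b$ be the image of $m$ under $(K,s)\mapsto(K+Ab,s+b)$. Applying (a) to $u(\cdot+Ab)$ and $a-b$ shows that $m_b$ also satisfies (a). For fixed $u$, the second marginals of $u\,dm$ and $u\,dm_b$ have bounded Lebesgue densities. These densities have the same convolution with $\gamma$, so they agree a.e. by completeness of the normal location family. Thus $m_b=m$ for all $b$.

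The set $K-As$ is unchanged by these transformations. Hence, for each Borel $\mathcal C\subset\mathcal K(B)$, the measure $m(K-As\in\mathcal C,\ s\in\cdot\,)$ is translation invariant. It is bounded by Lebesgue measure, so it is a constant multiple of Lebesgue measure. Multiplying by $\gamma(s)$, we find that $W_g=\Xi-AS$ is independent of $S$. Therefore
$$\Xi=Z_g+W_g,\quad\text{with independent summands}.\tag{b}$$

(iii). Given $\varepsilon>0$, choose a compact $K\subset B$ with $P(\Xi\subset K)>1-\varepsilon$. By (b) and Fubini's theorem, $P(Z_g+w\subset K)>1-\varepsilon$ for some $w\in\mathcal K(B)$. Pick $x\in w$. By symmetry, $x+Z_g$ and $x-Z_g$ both lie in $K$ with probability greater than $1-2\varepsilon$. On that event $Z_g\in K'=\frac12(K-K)$. Consequently
$$P\big((Z_g,W_g)\in K'\times\mathcal K(K-K')\big)>1-3\varepsilon\quad\text{for all }g.$$

A subnet of $(Z_g,W_g)$ therefore converges in law to a tight pair $(Z_0,W)$. Independence is preserved in the limit, and $Z_0+W$ has the law of $\Xi$ by continuity of addition. Relation (6) gives (4), and the portmanteau theorem gives $Z_0\in\overline{\dot\nu(H)}$ a.s. This proves A and B. Part C follows from lemma 1.1(i), because $W$ and $Z_0+W$ have the same diameter. □

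**Proof of corollary 2.1.** By B and independence, it is enough to show that $E\psi(\|Z_0+x\|)>E\psi(\|Z_0\|)$ for every $x\ne0$. Anderson's inequality gives
$$P(\|Z_0+x\|\le r)\le P(\|Z_0\|\le r)\quad\text{for all }r>0,$$
and the right side is positive. We need strict inequality for small $r$.

Choose $b^*$ with $b^*x=1$, let $r\|b^*\|\le1/4$, and put $\zeta=b^*Z_0$ and $\sigma^2=E\zeta^2$. If $\sigma=0$, the left side vanishes. Otherwise write $Z_0=Z'+\zeta y$, where $b^*y=1$, $b^*Z'=0$, and $Z'$ is independent of $\zeta$. The inequality $\|Z'+x-y+sy\|\le r$ forces $|s|\le1/4$. For such $s$, the density of $\zeta+1$ is at most $c=e^{-1/(4\sigma^2)}$ times that of $\zeta$. Hence
$$P(\|Z_0+x\|\le r)\le cP(\|Z_0+x-y\|\le r)\le cP(\|Z_0\|\le r),$$
with $c<1$. □

## 3. An Asymptotic Minimax Theorem

VW bound the inner risk under a measurability condition. Without that condition the inner risk can be arbitrarily small (example 4.2). A bound for all maps is recovered by measuring the error halfway between its measurable minorant and majorant. For $V\ge0$, put
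$$V^\circ=\tfrac12(V_*+V^*).$$
Let $\mathcal Q$ be the class of convex, symmetric, lower semicontinuous functions $q:B\to[0,\infty]$ with $q(0)=0$. For numbers $r_{n,h}$, write
$$\operatorname{Risk}[r_{n,h}]=\sup_{I\subset H\text{ finite}}\ \liminf_{n}\ \max_{h\in I}\,r_{n,h}.$$

**Theorem 3.1.** (Local asymptotic minimax theorem). Assume (2.1)–(2.3), and suppose that the optimal limit $Z_0$ exists. Let $q_1,\dots,q_k\in\mathcal Q$. Let $\psi_1,\dots,\psi_k:[0,\infty]\to[0,\infty]$ be nondecreasing and left-continuous, with $\psi_j(0)=0$. Then, for arbitrary maps $T_n$,
$$\operatorname{Risk}\Big[E_h\sum_{j}\psi_j\big(q_j(Z_{n,h})^\circ\big)\Big]\ge E\sum_{j}\psi_j\big(q_j(Z_0)\big).\tag{1}$$

The corollaries below have the same assumptions on the model. The first is the case $k=1$, $\psi_1(t)=t$.

**Corollary 3.1.** For every $l\in\mathcal Q$ and arbitrary maps $T_n$,
$$\operatorname{Risk}\big[\tfrac12E_{h*}\,l(Z_{n,h})+\tfrac12E_h^*\,l(Z_{n,h})\big]\ge El(Z_0).$$

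The second is theorem 3.1 of VW.

**Corollary 3.2.** Let $B'$ be a linear subspace of $B^*$. Let $l\ge0$ be symmetric with $l(0)=0$, and let its sublevel sets be convex and $\sigma(B,B')$-closed. Suppose that $E_0^*f(Z_{n,0})-E_{0*}f(Z_{n,0})\to0$ whenever $f$ is a bounded continuous function of finitely many elements of $B'$. Then $\operatorname{Risk}[E_{h*}\,l(Z_{n,h})]\ge El(Z_0)$.

**Proof of theorem 3.1.** We show that the parameters at which the midpoint error is small form a set of small diameter. The classical Brunn–Minkowski argument for the isodiametric inequality then bounds the posterior mass of that set.

(i) *Reductions.* Each $\psi_j$ is an increasing limit of nonnegative linear combinations of indicators $1_{(t,\infty]}$, $t\ge0$. Each $q\in\mathcal Q$ is the increasing limit, as $L\to\infty$, of the Lipschitz functions $\inf_y\{q(y)+L\|\cdot-y\|\}$, which belong to $\mathcal Q$. By monotone convergence, and after enlarging $k$, we may assume that $\psi_j=c_j1_{(t_j,\infty]}$ and that every $q_j$ is Lipschitz. We may also assume $H\neq\{0\}$.

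Put $p_j=P(q_j(Z_0)\le t_j)$ and fix $\eta>0$. It suffices to find a finite $I\subset H$ such that, for all $j$,
$$\limsup_n\frac1{|I|}\sum_{h\in I}P_{n,h}\big(q_j(Z_{n,h})^\circ\le t_j\big)\le p_j+5\eta.\tag{a}$$

(ii) *Choice of $I$.* By (2.6), the covariance of $Z_g$ is dominated by that of $Z_0$. Anderson's comparison theorem then gives $P(Z_g\in C)\ge P(Z_0\in C)$ for every closed, convex, symmetric $C$ (see Bogachev (1998), section 3.3). Taking $C$ compact shows that $\{Z_g\}$ is tight, and (2.6) gives $Z_g\Rightarrow Z_0$. We can therefore choose $\delta>0$, and then $g$, so that for all $j$
$$P(S\in C_j)\le p_j+2\eta,\qquad C_j=\{y\in\mathbb R^d:q_j(Ay)\le t_j+2\delta\}.$$

Choose a cube $U=[-\kappa/2,\kappa/2]^d$ so small that $q_j(A(y+u))\le q_j(Ay)+\delta$ for all $j$, $y$ and $u\in U$, and
$$\int\sup_{u\in U}|\gamma(y+u)-\gamma(y)|\,dy\le\eta .$$
Let $G=\kappa\mathbb Z^d\cap[-\rho,\rho]^d$, where $\rho$ is a large multiple of $\kappa$, and let $I=\{h_a:a\in G\}$.

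(iii) *Diameter.* Fix $j$ and omit it from the notation. Call $\Gamma\subset G$ *small* if $q(A(a-b)/2)\le t+\delta$ for all $a,b\in\Gamma$. Put $V_a=q(Z_{n,h_a})$, and compute all majorants and minorants under $\mu_n=\sum_{h\in I}P_{n,h}$.

The vector $z_n=Z_{n,h_a}-Z_{n,h_b}$ is nonrandom and tends to $A(b-a)$. Convexity and symmetry give $2q(z_n/2)\le V_a+V_b$. Thus $2q(z_n/2)-V_b^*$ is a measurable minorant of $V_a$, and so
$$2q(z_n/2)\le V_{a*}+V_b^*\quad\text{a.e.}$$
Interchanging $a$ and $b$ and averaging gives
$$2q(z_n/2)\le V_a^\circ+V_b^\circ\quad\text{a.e.}$$
Hence, for large $n$, the random set $\Gamma_n=\{a\in G:V_a^\circ\le t\}$ is small $\mu_n$-a.e.

By contiguity, the likelihood ratios are uniformly integrable, and the mass of the part of $P_{n,h_a}$ singular to $P_{n,0}$ tends to zero. Using (2.5), we obtain
$$\limsup_n\sum_{a\in G}P_{n,h_a}(a\in\Gamma_n)\le\lim_nE_0\max_{\Gamma\text{ small}}\sum_{a\in\Gamma}e^{\Lambda_{n,h_a}}=\int\max_{\Gamma\text{ small}}\sum_{a\in\Gamma}\gamma(s-a)\,ds.\tag{b}$$

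(iv) *Mass.* For a nonempty small $\Gamma$, the compact set $D=\Gamma-s+U$ satisfies $\frac12(D-D)\subset C$. Log-concavity of the normal law (Prékopa (1973)) gives
$$P(S\in C)\ge P(S\in D)^{1/2}P(S\in-D)^{1/2}=P(S\in D).$$
The cubes that make up $D$ have disjoint interiors. So, by the choice of $U$,
$$\kappa^d\sum_{a\in\Gamma}\gamma(s-a)\le P(S\in D)+\eta\le p+3\eta .$$

Use this bound in (b) for $s\in[-\rho-r,\rho+r]^d$. The remaining $s$ contribute at most $|G|\,P(|S|_\infty>r)$. Since $|G|\ge(2\rho/\kappa)^d$, the left side of (a) is at most
$$(1+r/\rho)^d(p+3\eta)+P(|S|_\infty>r).$$
Taking first $r$ and then $\rho$ large proves (a) for all $j$ simultaneously. □

**Proof of corollary 3.2.** We approximate $l$ as VW do. Fix $r$, and put $C_i=\{l\le i2^{-r}\}$ for $1\le i\le r2^r$. By the Hahn–Banach theorem, $C_i$ is an intersection of slabs $\{|b'x|\le c_{b'}\}$ with $b'\in B'$. Let $q_i(x)$ be the maximum of $(|b'x|-c_{b'})^+$ over finitely many of them. The support of $Z_0$ is Lindelöf, so $P(q_i(Z_0)>0)$ can be made arbitrarily close to $P(Z_0\notin C_i)$. Also,
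$$E_{h*}\,l(Z_{n,h})\ge2^{-r}\sum_iP_{n,h}\big(q_i(Z_{n,h})_*>0\big).$$

Apply the hypothesis to the Lipschitz function $q_i(\cdot-\dot\nu(h))\wedge1$. By (2.3) and contiguity, for every $\varepsilon>0$,
$$P_{n,h}\big(q_i(Z_{n,h})_*>0\big)\ge P_{n,h}\big(q_i(Z_{n,h})^\circ>\varepsilon\big)-o(1).$$
Now use (1) with $\psi_i=2^{-r}1_{(\varepsilon,\infty]}$. Let $\varepsilon\downarrow0$, then enlarge the finite families of slabs, and finally let $r\to\infty$. □

## 4. Examples

**Example 4.1.** (Every $W$ occurs.) Suppose that the $R_n$ are invertible. Suppose also that the model has estimators $\hat T_n$ whose errors $\hat Z_{n,h}$ are Borel measurable, have separable range, and converge weakly to $Z_0$ under every $P_{n,h}$.

Given a random compact set $W$, adjoin an independent observation $(K,x)$ from example 1.1, with $K$ distributed as $W$. The likelihood ratios do not change. For $T_n=\hat T_n+R_n^{-1}x$ we have $f(Z_{n,h})^*=f^\vee(\hat Z_{n,h}+K)$. So $\{T_n\}$ is outer regular with limit $Z_0+W$. Thus no general restriction on $W$ can be added to theorem 2.1.

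**Example 4.2.** (The weight 1/2 is sharp.) Let $X_1,\dots,X_n$ be i.i.d. $N(h/\sqrt n,1)$, with $\nu_n(h)=h/\sqrt n$ and $R_n=\sqrt n$. Partition $\mathbb R^n$ into sets of full outer Lebesgue measure indexed by the rationals in $[-r,r]$; Bernstein sets will do. Let $w_n$ be the index of the set containing the sample, and put $T_n=\bar X_n+w_n/\sqrt n$.

With $S=\sqrt n\bar X_n-h$, we have $f(Z_{n,h})^*=\max_{|w|\le r}f(S+w)$ a.s. for every continuous $f$. Hence $\{T_n\}$ is outer regular with $W=[-r,r]$, and it is not regular. Moreover $|Z_{n,h}|^*=|S|+r$ and $|Z_{n,h}|_*=(|S|-r)^+$. So, for all $n$ and $h$,
$$\lambda E_h^*|Z_{n,h}|+(1-\lambda)E_{h*}|Z_{n,h}|=E|Z_0|+(2\lambda-1)r+(1-\lambda)E(r-|Z_0|)^+ .$$
The last term is $O(r^2)$ as $r\downarrow 0$. For every $\lambda<1/2$ and small $r$, this risk is below $E|Z_0|$. The weight of the outer part in theorem 3.1 and corollary 3.1 therefore cannot be lowered. As $r\to\infty$, the inner risk tends to zero.

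## 5. Proofs for Section 1

**Proof of lemma 1.1.** (i). For bounded Lipschitz $f_1,\dots,f_k$ and reals $t_i$, put $u=\max_i(f_i-t_i)^+$. As $N\to\infty$,
$$E(Nu\wedge1)^\vee(\Xi)\to P\big(f_i^\vee(\Xi)>t_i\text{ for some }i\big).$$
So the joint laws of the variables $f^\vee(\Xi)$ are determined.

Any two tight laws are carried by one σ-compact family $\mathcal S\subset\mathcal K(M)$, whose union has a dense sequence $(x_j)$. Put $f_j=-(d(\cdot,x_j)\wedge1)$. The map $K\mapsto(f_j^\vee(K))_j$ is continuous and injective on $\mathcal S$. It is therefore a Borel isomorphism of $\mathcal S$ onto its image, which proves (i).

(ii). Choose a compact $K$ with $P(\Xi\subset K)\ge1-\varepsilon$, and apply definition 1.1 to $f=(d(\cdot,K)/\delta)\wedge1$. □

The next lemma is a version of the essential supremum construction for set-valued maps; compare Valadier (1971).

**Lemma 5.1.** For any map $Y$ from a finite measure space into a compact metric space $K$, there is a measurable map $\Theta$ into $\mathcal K(K)$ such that $f(Y)^*=f^\vee(\Theta)$ a.e. for every $f\in C(K)$.

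**Proof.** Let $(U_j)$ be a countable base of $K$, and let $B_j\supset\{Y\in U_j\}$ be measurable covers. Put
$$\Theta(\omega)=K\setminus\bigcup\{U_j:\omega\notin B_j\}.$$
This set is compact and contains $Y(\omega)$. It misses a closed set $C$ exactly when $C$ is covered by finitely many $U_j$ with $\omega\notin B_j$. Hence $\Theta$ is measurable, and $f^\vee(\Theta)$ is a measurable majorant of $f(Y)$.

Let $V$ be another measurable majorant. Outside one null set, $V\ge\inf_{U_j}f$ on $B_j$ for all $j$. If $x\in\Theta(\omega)$, then $\omega\in B_j$ whenever $x\in U_j$. Shrinking $U_j$ to $x$ gives $V(\omega)\ge f(x)$. □

**Proof of proposition 1.1.** Take increasing nonempty compacts $K_m$ from the definition of tightness, with $\varepsilon=1/m$. Put $D_{\alpha,m}=d(X_\alpha,K_m)^*$, choosing versions that decrease in $m$. Then
$$t_\alpha=\sum_{m,k\ge1}2^{-m-k}\big(P_\alpha(D_{\alpha,m}>1/k)-1/m\big)^+\to0 .$$
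If $t_\alpha>0$, let $N_\alpha=\lceil1/t_\alpha\rceil$. If $t_\alpha=0$, then a.s. some $D_{\alpha,m}$ vanishes. In that case let $N_\alpha$ be the first such $m$, and 1 on the exceptional null set. In both cases $D_\alpha=D_{\alpha,N_\alpha}$ satisfies $D_\alpha\le D_{\alpha,m}$ a.s. once $t_\alpha\le1/m$. Hence $D_\alpha\to0$ in probability.

Let $X'_\alpha$ be a point of $K_{N_\alpha}$ nearest to $X_\alpha$, so that $d(X_\alpha,X_\alpha')\le D_\alpha$. Apply lemma 5.1 on each event $\{N_\alpha=m\}$. This gives a measurable $\Xi_\alpha$, with values in the σ-compact set $\bigcup_m\mathcal K(K_m)$, such that $f(X'_\alpha)^*=f^\vee(\Xi_\alpha)$ a.s. for all continuous $f$.

Fix $f\in C_b(M)$, $m$ and $\eta>0$. By compactness there is $\delta>0$ such that $|f(x)-f(y)|\le\eta$ whenever $d(x,K_m)\le\delta$ and $d(x,y)\le\delta$. Therefore
$$E|f(X_\alpha)^*-f^\vee(\Xi_\alpha)|\le\eta+2\|f\|_\infty P_\alpha(D_{\alpha,m}\vee D_\alpha>\delta).$$
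The limsup is at most $\eta+2\|f\|_\infty/m$, which proves (1.1).

Next, $\max_{x\in\Xi_\alpha}d(x,K_m)\le D_{\alpha,m}+D_\alpha$ a.s. If every point of a compact set $L$ is within $\delta$ of $K_m$, then $L$ is within Hausdorff distance $\delta$ of $\{y\in K_m:d(y,L)\le\delta\}\in\mathcal K(K_m)$. So $\{\Xi_\alpha\}$ is tight.

In the last assertion, "if" follows from (1.1). "Only if" follows from (1.1), the measurable Prohorov theorem and lemma 1.1(i). □

**Proof of lemma 1.2.** Compute $f(X_n)^*$ under $P_n+Q_n$. The bounded variables $f(X_n)^*-f^\vee(\Xi_n)$ tend to zero in $P_n$-probability, and hence in $Q_n$-probability. Apply the classical third lemma to the real random variables $f^\vee(\Xi_n)$. □

The next two proofs use partitions of unity. By paracompactness, for each $\delta>0$ there is a locally finite partition of unity $(\varphi_i)_{i\in I}$ on $M$, consisting of nonzero continuous functions with supports of diameter less than $\delta$. For $A\subset I$, put $\varphi_A=\sum_{i\in A}\varphi_i\in C_b(M)$.

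If $M$ is measure-free, then every finite, countably additive measure on the power set of $I$ is concentrated on a countable set. To see this, choose for each $i$ a point of the dense set $D$ at which $\varphi_i>0$. This defines a finite-to-one map from $I$ to $D$.

**Proof of theorem 1.1.** A. Apply the measurable Prohorov theorem to the hulls $\Xi_\alpha$, and use (1.1).

For B and C, we first show that in a complete space tightness follows from
$$\inf_{F\subset M\text{ finite}}\ \limsup_\alpha P^*_\alpha(X_\alpha\notin F^\delta)=0\quad\text{for all }\delta>0.\tag{a}$$
Choose finite sets $F_k$ with $\limsup P_\alpha^*(X_\alpha\notin F_k^{1/k})<\varepsilon2^{-k}$. Put $C_k=\{x:d(x,F_k)\le1/k\}$. The set $K=\bigcap_kC_k$ is compact. Any sequence $x_N\in\bigcap_{k\le N}C_k$ is totally bounded, and so has a cluster point in $K$. Hence each $K^\delta$ contains some $\bigcap_{k\le N}C_k$. This gives $\limsup P_\alpha^*(X_\alpha\notin K^\delta)\le\varepsilon$.

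B. Suppose that (a) fails. Then there are $\varepsilon,\delta>0$ with
$$\limsup_\alpha P_\alpha^*(X_\alpha\notin F^{3\delta})>2\varepsilon\quad\text{for all finite }F.$$
For each pair $(F,\beta)$, choose $\alpha\ge\beta$ at which this probability exceeds $2\varepsilon$. This defines a subnet. It has no tight subnet, because for compact $K$ the set $K^\delta$ lies in some $F^{3\delta}$. By lemma 1.1(ii), this contradicts the hypothesis.

For sequences, the hypothesis and lemma 1.1(ii) imply that $\inf_FP_n^*(X_n\notin F^\delta)\to0$. We can thus choose increasing indices $n_k$ and increasing finite sets $F_k$ with
$$P^*(X_{n_k}\notin F_{k-1}^{3\delta})>2\varepsilon,\qquad P^*(X_{n_k}\notin F_k^\delta)<\varepsilon .$$
The sets $G_k=F_k^\delta\setminus F_{k-1}^{3\delta}$ are at mutual distance at least $2\delta$, and $P^*(X_{n_k}\in G_k)>\varepsilon$. For compact $K$, the set $K^{\delta/2}$ meets only finitely many $G_k$. So $\{X_{n_k}\}$ has no tight subsequence, again a contradiction.

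C. Necessity holds because, for compact $K$, a continuous function is bounded on some $K^\delta$.

For sufficiency, fix $\delta$ and a partition of unity as above. The functional $\Phi(f)=\limsup_\alpha E^*f(X_\alpha)$ is monotone and sublinear. It suffices to show that $\inf_J\Phi(\varphi_{I\setminus J})=0$, where $J$ runs over the finite subsets of $I$. Indeed, (a) then follows by letting $F$ contain one point from the support of each $\varphi_i$, $i\in J$.

Suppose that the infimum is $c>0$. By the Hahn–Banach theorem there are linear functionals $\lambda_J\le\Phi$ with $\lambda_J(\varphi_{I\setminus J})\ge c$. They are positive and have norm one. A weak* cluster point $\lambda$ of this net satisfies $\lambda\le\Phi$ and $\lambda(\varphi_{I\setminus J})\ge c$ for all finite $J$.

If $A_k\downarrow\emptyset$, then $g=\sum_k\varphi_{A_k}$ is finite and continuous, and $\varphi_{A_k}\le1\wedge(g/k)$. Tightness of $g(X_\alpha)$ gives $\lambda(\varphi_{A_k})\to0$. So $A\mapsto\lambda(\varphi_A)$ is countably additive, and hence concentrated on a countable set. This contradicts $c>0$. □

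**Proof of corollary 1.1.** We have $v_\alpha(f)\to E(\max_\Xi f-\min_\Xi f)$. So each function in the given class is a.s. constant on $\Xi$. Almost surely $\Xi$ lies in a fixed separable set $M_0$. The off-diagonal part of $M_0\times M_0$ is Lindelöf, so countably many of these functions separate the points of $M_0$. Hence $\Xi$ is a.s. a singleton. □

**Proof of theorem 1.2.** We use random test functions. Step (1) is a sliding hump argument. Step (2) uses the Gaussian rounding idea of Goemans and Williamson (1995).

Let $\xi$ be a random element of a Polish space. Let $f_\xi:M\to[0,1]$ be continuous for each $\xi$, and let $\xi\mapsto f_\xi(x)$ be continuous for each $x$. By Fatou's lemma for outer expectations,
$$v_n(f_\xi)=E^*f_\xi(X_n)+E^*(-f_\xi(X_n))$$
is lower semicontinuous in $\xi$, and hence measurable. The ordinary reverse Fatou lemma now gives
$$\limsup_nE_\xi\,v_n(f_\xi)\le\theta.\tag{a}$$
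Fix $\delta>0$ and a partition of unity as above.

**(1).** There is a countable $J\subset I$ with $\limsup_nE^*\varphi_{I\setminus J}(X_n)\le3\theta$. If $M$ is separable, we can take $J=I$.

*Proof of (1).* The last assertion is clear. In general, let $s_n$ be the infimum of $E^*\varphi_{I\setminus J}(X_n)$ over countable $J$. A single countable $J$ attains all these infima. So we must show that $s=\limsup s_n\le3\theta$.

Fix $\eta>0$, and restrict $n$ to the infinite set on which $s_n>s-\eta$. By the Hahn–Banach theorem there are positive linear functionals $\lambda_n$ with
$$E_*f(X_n)\le\lambda_n(f)\le E^*f(X_n),\qquad f\in C_b(M).$$
Let $\lambda$ be their pointwise limit along a free ultrafilter.

The set function $\mu_n(A)=(\lambda+\lambda_n)(\varphi_A)$ is finitely additive on the power set of $I$. By Yosida and Hewitt (1952),
$$\mu_n^c(A)=\inf\Big\{\sum_k\mu_n(A^{(k)}):(A^{(k)})\text{ a countable partition of }A\Big\}$$
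is countably additive. Since $M$ is measure-free, $\mu_n^c(I\setminus J_n)=0$ for some countable $J_n$. Taking finite unions from a suitable partition, we write $I\setminus J_n$ as an increasing union of sets of $\mu_n$-measure less than $\eta2^{-n}$. By increasing convergence for $E^*$, one of these sets, say $A_n$, satisfies
$$(\lambda+\lambda_n)(\varphi_{A_n})<\eta2^{-n},\qquad E^*\varphi_{A_n}(X_n)>s-\eta.\tag{b}$$

Choose $n_1<n_2<\cdots$ recursively. At stage $j$, the set $A=\bigcup_{i<j}A_{n_i}$ has $\lambda(\varphi_A)<\eta$. Also $E^*\varphi_A(X_n)\le\lambda_n(\varphi_A)+v_n(\varphi_A)$. We can therefore pick $n_j>n_{j-1}$ with $E^*\varphi_A(X_{n_j})<\theta+\eta$. Put $D_j=A_{n_j}\setminus A$. The sets $D_j$ are disjoint, and (b) gives
$$E^*\varphi_{D_j}(X_{n_j})>s-\theta-2\eta,\qquad E_*\varphi_{D_j}(X_{n_j})\le\lambda_{n_j}(\varphi_{A_{n_j}})<\eta .$$

Let $f_\xi=\sum_j\xi_j\varphi_{D_j}$, with the $\xi_j$ independent and uniform on $\{0,1\}$. Switching $\xi_j$ preserves the law of $\xi$ and changes $f_\xi$ by $\pm\varphi_{D_j}$. Since $v_{n_j}$ is a seminorm,
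$$2E_\xi\,v_{n_j}(f_\xi)\ge v_{n_j}(\varphi_{D_j})>s-\theta-3\eta .$$
By (a), $s\le3\theta+3\eta$. This proves (1).

**(2).** With $J$ as in (1),
$$\limsup_n\inf_{Y\text{ simple}}P_n^*\big(d(X_n,Y)>2\delta\big)\le2\theta+\limsup_nE^*\varphi_{I\setminus J}(X_n).$$

*Proof of (2).* Fix $0<\eta<1/6$ and put $G=\{\varphi_J>\eta\}$. Let $\tau(u)=(Lu)^+\wedge1$. Take $L$ so large that $E|\tau(U)-\tau(V)|\ge\frac12-\eta$ for all independent centered normal $U,V$ with variances in $[\eta,1]$. For independent standard normal $\xi_i$, put
$$f_\xi(x)=\tau\Big(\sum_{i\in J}\xi_i\sqrt{\varphi_i(x)}\Big).$$
By local finiteness, (a) applies to these functions.

Partition $G$ into countably many nonempty cells $G_k$ with two properties:

- The finite nonempty set $\sigma_k=\{i\in J:\varphi_i(x)>0\}$ is the same for all $x\in G_k$.
- The oscillations on $G_k$ of the functions $\sqrt{\varphi_i}$, $i\in\sigma_k$, add up to at most $\eta/L$.

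Each cell has diameter at most $\delta$. Pick $x_k\in G_k$. Then $|f_\xi-f_\xi(x_k)|\le e_k(\xi)$ on $G_k$, for a random variable $e_k$ with $E_\xi e_k\le\eta$. If $d(x_k,x_l)>\delta$, then $\sigma_k$ and $\sigma_l$ are disjoint, and so
$$E_\xi|f_\xi(x_k)-f_\xi(x_l)|\ge\tfrac12-\eta.\tag{c}$$

Fix $n$, and let $B_k\supset\{X_n\in G_k\}$ be measurable covers. For each $\xi$, almost surely on $B_k$,
$$f_\xi(X_n)^*\ge f_\xi(x_k)-e_k,\qquad f_\xi(X_n)_*\le f_\xi(x_k)+e_k .$$
Let $C_n$ be the union of the sets $B_k\cap B_l$ over all pairs with $d(x_k,x_l)>\delta$. Split it into disjoint measurable pieces $C_{kl}\subset B_k\cap B_l$ indexed by these pairs. Then
$$v_n(f_\xi)\ge\sum_{k,l}P_n(C_{kl})\big(|f_\xi(x_k)-f_\xi(x_l)|-e_k-e_l\big)^+.$$
Averaging over $\xi$ and using (a) and (c) gives $\limsup_nP_n(C_n)\le\theta/(\frac12-3\eta)$.

Put $Y(\omega)=x_k$ for the first $k$ with $\omega\in B_k$, and let $Y$ be a fixed point if there is no such $k$. If $X_n(\omega)\in G_l$ and $\omega\notin C_n$, then $d(Y(\omega),x_l)\le\delta$, and so $d(X_n(\omega),Y(\omega))\le2\delta$. Therefore
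$$P_n^*\big(d(X_n,Y)>2\delta\big)\le P_n(C_n)+\frac{E^*\varphi_{I\setminus J}(X_n)}{1-\eta}.$$
The map $Y$ is measurable and countably valued, so it can be made simple by a change on an event of arbitrarily small probability. Letting $n\to\infty$ and then $\eta\downarrow0$ proves (2).

Finally,
$$E^*\big(d(X_n,Y)\wedge1\big)\le2\delta+P_n^*\big(d(X_n,Y)>2\delta\big).$$
Combine (1) and (2), and let $\delta\downarrow0$. □

**Proof of corollary 1.2.** Necessity is immediate. Conversely, the condition gives $\theta=0$, and it makes $E^*f(X_n)$ converge for every $f\in C_b(M)$. By theorem 1.2 there are simple $Y_n$ with $d(X_n,Y_n)^*\to0$ in probability. So $Ef(Y_n)$ converges for every bounded, uniformly continuous $f$.

By Pachl (1979), the bounded tight measures on a complete metric space are sequentially complete for convergence on the bounded, uniformly continuous functions. Hence $Y_n\Rightarrow X_0$ for some tight $X_0$. Slutsky's lemma (VW, lemma 1.8) gives $X_n\Rightarrow X_0$. □
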